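# Credit Assignment in Stochastic Computation Graphs at the Sample Cost of One Critic

Claude

*Autonomous unpublished manuscript*

## Abstract

The squared error of the score function estimator typically grows linearly with the number $n$ of stochastic nodes in a computation graph. Exact critics remove this factor, but a graph needs one critic per node, and learning $n$ critics appears to bring it back. We show that it does not. Suppose the value function at each node lies in a class of complexity $D$, where the classes are arbitrary and unrelated to one another. Then $N$ forward passes suffice to estimate the gradient with respect to the parameters of all nodes with total squared error $\tilde O(D\,\mathrm{Var}(L)/N)$, where $L$ is the total cost. The dependence on $n$ is polylogarithmic, and no Bellman completeness, convexity, mixing or higher moments are needed. The rate is optimal up to logarithms. For sub-Gaussian advantages it is attained by least-squares regressions alone, and it extends to shared parameters. In contrast, regressing critics on any mixture of $k$-step returns can give error $\Omega(n/(N\log n))$, even with two candidates per node. When each regression has a fixed small relative error, we determine the asymptotically best mixture: its weights decay as $k^{-3/2}$.

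## 1 Introduction

Many learning problems require the gradient of an expected cost through a computation that makes random choices. Schulman et al. (2015) described these problems as *stochastic computation graphs* (SCGs) and gave one unbiased estimator for all of them. Its score function part (Williams, 1992) sends the same noisy cost to each of the $n$ stochastic nodes. Its mean squared error over $N$ forward passes is therefore typically of order $n/N$.

Weber et al. (2019) proposed a remedy. Each node receives its own critic and baseline, learned by regression on the cost or on later critics. With exact critics the factor $n$ disappears. The critics, however, must be learned from forward passes too, and a general graph has $n$ of them, each with different inputs. If each has $D$ degrees of freedom, counting parameters suggests an error of $nD/N$, and nothing has been gained. Weber et al. describe many ways to train critics and leave the choice to the application. They do not determine whether any of these makes credit assignment efficient once learning is paid for.

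We prove that, for assigning credit, learning all $n$ critics takes about as many passes as learning one. The number of passes can be far smaller than the number of critics. The method ties the critics together at every dyadic scale of the graph. We also prove that the usual regression targets cannot give this guarantee, however they are mixed.

Section 2 defines the problem. Section 3 gives two estimators and matching limits. Section 4 analyzes the standard bootstrap targets. Section 5 describes applications, and Section 6 compares the results with earlier work.

**Notation.** We write $|\cdot|$ for the Euclidean norm. A function of the graph is identified with the vector of its values on the $N$ sampled passes. For $a,b\in\mathbb R^N$ we put $\langle a,b\rangle=\frac1N\sum_i a_ib_i$ and $\|a\|_p^p=\frac1N\sum_i|a_i|^p$. Products and indicators act coordinatewise. We let $\ell=1+\ln N$, and $C$ denotes a universal constant that may change between occurrences. We assume that suprema are measurable and that the minima defining our estimators are attained.

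*Every proof is given in the appendix.*

## 2 Gradient estimation with learned critics

### 2.1 Stochastic computation graphs

An SCG is a directed acyclic graph in which each node is either sampled given its parents or computed from them. Some nodes are costs, and $L$ is their sum. List the stochastic nodes $v_1,\dots,v_n$ in a topological order and let $X_t=(v_1,\dots,v_t)$. After appending constant nodes we may assume $n=2^m$ with $m\ge1$. We assume $\sigma^2=\mathrm{Var}(L)<\infty$.

The *value* and the *advantage* at node $t$ are
$$V_t=\mathbb E[L\mid X_t],\qquad A_t=V_t-V_{t-1}.$$
In the language of Weber et al., $V_t$ is a critic for $v_t$ and $V_{t-1}$ is a baseline for it. The advantages are martingale differences, so $\sum_t\mathbb EA_t^2=\sigma^2$.

Let $s_t=\nabla_\theta\log p(v_t\mid X_{t-1})$ be the score, which satisfies $\mathbb E[s_t\mid X_{t-1}]=0$. Under the usual regularity conditions, $\nabla_\theta\mathbb EL$ is the sum of a pathwise term, obtained by backpropagation, and
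$$g=\sum_t\mathbb E[s_tL]=\sum_t\mathbb E[s_tA_t].\tag{1}$$
We estimate $g$ from $N$ independent forward passes and their scores. An estimator may not restart a pass from an intermediate node, and it is not told the distributions of the unparameterized nodes.

### 2.2 Critic classes

For $1\le t<n$, we are given a class $\mathcal F_t$ of square-integrable functions of $X_t$. Let $\mathcal F_0$ be the constants, $\mathcal F_n=\{L\}$, and $\mathcal F=\prod_t\mathcal F_t$.

For $0\le k\le m$, let $\mathcal I_k$ be the partition of $(0,n]$ into $2^k$ intervals of equal length. These are the *dyadic intervals of level $k$*. For $I=(a,b]$, write
$$\Delta_If=f_b-f_a,\qquad \mathcal H_I=\{\Delta_If:f\in\mathcal F\}.$$

**Definition 1 (Complexity).** The classes have *complexity* $D\ge1$ if, for every dyadic $I$ and every set of $N$ passes, there are at most $e^D$ distinct vectors $\mathbf 1\{h-h'>c\}$ with $h,h'\in\mathcal H_I$ and $c\in\mathbb R$.

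This condition involves only two nodes at a time. Some admissible values are:

- $D=4\ln M+\ell$, for classes with at most $M$ elements;
- $D=(2d+1)\ell$, for $d$-dimensional linear classes, by Sauer's lemma;
- $D=O(pq\,\ell\log p)$, for ReLU networks with $p$ weights and depth $q$ (Bartlett et al., 2019).

**Definition 2 (Approximation error).**
$$\alpha^2=\inf_{f\in\mathcal F,\ f_0=V_0}\ \max_{0\le k\le m}\ \sum_{I\in\mathcal I_k}\mathbb E\big(\Delta_If-\Delta_IV\big)^2.$$
The classes are *realizable* if $V_t\in\mathcal F_t$ for all $t$. In that case $\alpha=0$.

### 2.3 Credits

A *credit assignment* is a list of vectors $\hat A_1,\dots,\hat A_n\in\mathbb R^N$, one number for each node in each pass. Its gradient estimate and its errors are
$$\hat g=\frac1N\sum_{i=1}^N\sum_{t=1}^n s_t^i\,\hat A_t^i,\qquad \mathcal E_p=\sum_{t=1}^n\|\hat A_t-A_t\|_p^2\quad(p=1,2).$$
The errors are summed over the nodes, not averaged. We measure the size of the scores by
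$$\kappa_1=\sup_{|u|=1}\sum_t\sup_{X_t}(u\cdot s_t)^2,\qquad \kappa_2=\sup_{|u|=1}\sup_{X_n}\sum_t(u\cdot s_t)^2\ \le\ \kappa_1.$$

**Lemma 1.** *For any credit assignment and $p\in\{1,2\}$,*
$$\mathbb E|\hat g-g|^2\le2\kappa_p\big(\mathbb E\,\mathcal E_p+\sigma^2/N\big).$$

If each node has its own parameters and $|s_t|\le1$, then $\kappa_1\le1$. For shared parameters the natural quantity is $\kappa_2$, which bounds the squared operator norm of the matrix $[s_1,\dots,s_n]$. The variance of the score function estimator scales instead with the squared Frobenius norm of this matrix, which can be $n$ times larger.

## 3 Dyadic methods

### 3.1 Why several scales are needed

Let $\delta_t=f_t-V_t$ be the error of a critic. Regression on the return gives errors of size about $\sigma\sqrt{D/N}$ at every node, and this cannot be improved in general. The credit $f_t-f_{t-1}$ depends only on $\delta_t-\delta_{t-1}$. We therefore need neighboring critics to make nearly the *same* error.

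Call a dyadic interval $I$ *internal* if it contains more than one node, and write $I^-$ and $I^+$ for its left and right halves. Then
$$\|\Delta_{I^-}\delta\|_2^2+\|\Delta_{I^+}\delta\|_2^2=\|\Delta_I\delta\|_2^2-2\langle\Delta_{I^-}\delta,\Delta_{I^+}\delta\rangle.\tag{2}$$
If the cross term is small, splitting an interval divides its squared error between the halves. The cross term involves only three critics, so it can be controlled uniformly at a price of order $D$. The noise in doing so comes from $\Delta_{I^+}V$, and the variances of these increments sum to at most $\sigma^2$ on each level.

This argument suffices for light-tailed advantages. When the advantages have only a variance, a few passes can dominate the cross term, and those passes must be set aside. The decision to set a pass aside may use only its past, and only a few critics.

### 3.2 Dyadic critics

Define a set $P(I)$ of earlier intervals by
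$$P((0,n])=\emptyset,\qquad P(I^-)=P(I),\qquad P(I^+)=P(I)\cup\{I^-\}.$$
It has at most $m$ members, and they partition the nodes that precede $I$.

**Definition 3 (Dyadic critics).** For internal $I$, let $\mathcal W_I$ be the set of vectors
$$w=\prod_{J\in P(I^+)}\mathbf 1\{h_J-h'_J\in K_J\},$$
where $h_J,h'_J\in\mathcal H_J$ and each $K_J\subseteq\mathbb R$ is an interval. Put
$$\varepsilon_I(f)=\max_{w\in\mathcal W_I}|\langle w,\Delta_{I^+}f\rangle|.$$
The *dyadic critics* are a minimizer $\hat f$ of $\sum_I\varepsilon_I(f)^2$ over $\mathcal F$, with $\hat f_0$ equal to the sample mean $\bar L$. Their credits are $\hat A_t=\hat f_t-\hat f_{t-1}$.

Each term asks the critic at the midpoint of $I$ to agree on average with the critic at the end of $I$, on a family of events in the past. There is no tuning parameter. The following theorem is our main result.

**Theorem 1.** *For every SCG and all critic classes of complexity $D$, the dyadic critics satisfy*
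$$\mathbb E\,\mathcal E_1\le C\,m^6\ell^2\Big(\alpha^2+\frac{mD\sigma^2}{N}\Big).$$

**Corollary 1.** *If the classes are realizable, each node has its own parameters and $|s_t|\le1$, then*
$$\mathbb E|\hat g-g|^2\le C\,(\log_2n)^7\,\ell^2\,\frac{D\,\mathrm{Var}(L)}{N}.$$

The bounds hold for every $N$. The product class $\mathcal F$ can have complexity of order $nD$, and that quantity does not appear.

### 3.3 Credit splitting

Theorem 1 is a statistical statement, and we do not claim that its objective is easy to minimize. Our second method uses only least squares. It starts from the total cost and repeatedly divides the credit of an interval between its halves.

**Definition 4 (Credit splitting).** Let $\nu=1/(4m)$, fix a tolerance $\zeta>0$, and set $R_{(0,n]}=L-\bar L$. Suppose $R_I$ is known for an internal interval $I$. For a finitely supported distribution $p$ on $\mathcal H_{I^-}$ with mean $h_p$, define
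$$\Psi(p)=\|R_I-h_p\|_2^2+\nu\sum_hp(h)\|h-h_p\|_2^2,$$
$$G(p,h)=\|R_I-h\|_2^2-\Psi(p)-(1-\nu)\|h-h_p\|_2^2.$$
Find $p$ such that $G(p,h)\ge-\zeta$ for all $h\in\mathcal H_{I^-}$, and set
$$R_{I^-}=h_p,\qquad R_{I^+}=R_I-h_p.$$
The credits are $\hat A_t=R_{(t-1,t]}$.

The quantity $G(p,h)$ is the derivative of $\Psi$ in the direction of the point mass at $h$. So $p$ approximately minimizes the convex function $\Psi$, which is the $Q$-aggregation criterion of Dai et al. (2012). Intervals on the same level can be processed in parallel.

**Theorem 2.** *Suppose $\mathbb E[e^{zA_t}\mid X_{t-1}]\le e^{z^2c_t^2/2}$ for all $z\in\mathbb R$, as holds when $|A_t|\le c_t$. Let $\bar\sigma^2=\sum_tc_t^2$. For all critic classes of complexity $D$, credit splitting satisfies*
$$\mathbb E\,\mathcal E_2\le C\,m^2\Big(\alpha^2+\frac{\ell D\bar\sigma^2}{N}\Big)+Cn\zeta.$$
*If $\mathcal H_{I^-}$ has diameter at most $b$ in $\|\cdot\|_2$, the split of $I$ can be computed with $O(1+b^4/\zeta^2)$ least-squares regressions over $\mathcal H_{I^-}$.*

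With $\zeta=\bar\sigma^2/(nN)$, this is a polynomial reduction from credit assignment to supervised regression. It controls $\mathcal E_2$, so Lemma 1 applies with $\kappa_2$, for any pattern of parameter sharing.

### 3.4 Limits

**Theorem 3.**

*(a) For $1\le d<n$ and $N\ge1$, there is a family of graphs with $\kappa_1=1$, $\bar\sigma^2\le2$ and realizable linear classes of dimension at most $d$, on which every estimator has worst-case error*
$$\mathbb E|\hat g-g|^2\ge\tfrac18\min(d/N,1).$$

*(b) For $N\ge1$, there is a family of graphs with $n\le6N^3$, $\kappa_2=1$, $\sigma^2\le2$ and realizable classes of size at most $2N+1$, on which every estimator has worst-case error at least $1/16$.*

Part (a) shows that the gradient rates from Theorems 1 and 2 are optimal up to logarithms. In its graphs, the advantage of every parameterized node is known up to sign. Taking $d=n-1$ shows that this knowledge still leaves a cost of $\Omega(n)$ passes. The saving comes from modeling values.

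Part (b) shows that the two theorems cannot be merged. Polylogarithmic dependence on $n$ holds with heavy-tailed advantages, and it holds with arbitrary sharing. With both at once, $\Omega(n^{1/3})$ passes can be necessary.

## 4 Methods based on partial averages

Weber et al. train critics on *partial averages* and their convex combinations. Along a topological order, these targets take the following form.

**Definition 5 (Bootstrap scheme).** A *scheme* is a list of weights $\mu_{tu}$, for $1\le t<u\le n$, with $\sum_u\mu_{tu}=1$. Starting from $f_n=L$, each critic $f_t$ is fitted to the target
$$Y_t=\sum_{u>t}\mu_{tu}f_u.$$

The $k$-step return is $Y_t=f_{\min(t+k,n)}$. It includes one-step temporal difference learning and regression on the return. The $\lambda$-return (Sutton, 1988) gives weight $(1-\lambda)\lambda^{k-1}$ to the $k$-step return.

### 4.1 Least-squares fits

**Theorem 4.** *For $n\ge32$ and $N\ge1$, there is a graph with $\kappa_1=\bar\sigma^2=1$ and realizable classes of size two, with the following property. Take any nonnegative scheme, even one chosen after seeing the data. Fit each $f_t\in\mathcal F_t$ to $Y_t$ by least squares, and let $\hat A_t=f_t-f_{t-1}$. Then*
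$$\mathbb E|\hat g-g|^2\ge\frac{n}{CN\ln n}.$$

On this graph, every such scheme is within a logarithm of using no critic at all. Credit splitting, with the same data and classes, has error $O(\ell^2\log^2n/N)$.

### 4.2 The best mixture of returns

In Theorem 4, the classes contain the true values but not the conditional means of the bootstrapped targets. Analyses of fitted value iteration usually exclude this by assuming that every regression succeeds. Under such an assumption we can identify the best scheme.

Write $\mathbb E_t=\mathbb E[\,\cdot\mid X_t]$ and $\Pi_t=\mathbb E_t-\mathbb E_{t-1}$. In this subsection the critics are fixed square-integrable functions, and expectations are over a fresh pass.

**Definition 6 (Relative accuracy).** For $\rho>0$, the critics are *$\rho$-accurate* for a scheme if, for every $t$,
$$\mathbb E(f_t-\mathbb E_tY_t)^2\le\rho\,\mathbb E(Y_t-\mathbb E_tY_t)^2.$$
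Their *bias* is $\mathcal B=\sum_t\mathbb E\big(\Pi_t(f_t-V_t)\big)^2$. Let $\mathcal B^*(\mu)$ be the supremum of $\mathcal B/(\rho\sigma^2)$ over all graphs with $n$ stochastic nodes and $\sigma>0$, and all $\rho$-accurate critics.

By Cauchy–Schwarz, the squared gradient bias in a direction $u$ is at most $\mathcal B\sum_t\mathbb E(u\cdot s_t)^2$. Thus $\mathcal B$ bounds the squared bias in the natural gradient norm, for every parameterization.

Let $q_k=4^{-k}\binom{2k}{k}$. The *square-root scheme* gives weight $q_{k-1}-q_k$ to the $k$-step return. These weights are $\frac12,\frac18,\frac1{16},\frac5{128},\dots$, and they are asymptotic to $k^{-3/2}/(2\sqrt\pi)$.

**Theorem 5.**

*(a) Every scheme, including those with negative weights, has $\mathcal B^*\ge(\ln n/\pi)^2$.*

*(b) Every $k$-step return has $\mathcal B^*\ge n/C$, and every $\lambda$-return has $\mathcal B^*\ge\sqrt n/C$.*

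*(c) Let $\gamma=1+(1+\ln n)/\pi$. If $\gamma\sqrt\rho<1$, the square-root scheme has*
$$\mathcal B^*\le\frac{\gamma^2}{(1-\gamma\sqrt\rho)^2}.$$

When $n\to\infty$ and $\rho\ln^2n\to0$, the square-root scheme is therefore optimal, including the leading constant. Parts (a) and (b) concern the worst errors of a given size. A particular regression method may make more favorable errors.

## 5 Applications

**Graphs with a small frontier.** The frontier at step $t$ consists of the evaluated nodes that have an unevaluated child. The value $V_t$ is the cost already incurred plus a function of the frontier. Adding a known function to every member of $\mathcal F_t$ does not change $D$. So if each frontier takes at most $S$ configurations, there are realizable classes with $D=O(S\ell)$. For $L\in[0,1]$, Corollary 1 gives root mean squared error $\epsilon$ from $\tilde O(S/\epsilon^2)$ passes, whatever the probabilities of those configurations.

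**Non-stationary decision processes.** Take the nodes to be the states and actions of an episode, and give every step its own value network. If these networks can represent the values of the current policy, the required number of episodes is governed by the size of one network and the variance of the return. The horizon otherwise enters only through logarithms.

**Sequential variational inference.** For a state-space model with an autoregressive posterior, the costs are the terms of the variational bound (Weber et al., 2019). Each critic depends on the current latent state and the observed sequence. The theorems apply to discrete latent states without any relaxation.

## 6 Relation to other estimators and critics

**Statistical benefits of bootstrapping.** Cheikhi and Russo (2023) prove that tabular temporal difference learning can estimate a difference of two values far better than regression on returns. Their bounds are asymptotic and depend on a trajectory crossing time. Zhang et al. (2026) give conditions under which synthetic gradients have lower error than backpropagation. Wang et al. (2020) obtain logarithmic dependence on the horizon for tabular control, in a model whose size does not grow with the horizon. For nonlinear classes, the finite-sample analyses we know pay either a power of the horizon or the complexity of the joint class. We know of no earlier bound for all $n$ advantages that pays only for the largest single class.

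**Moment conditions.** Fitting values by a minimax Bellman criterion is a standard idea (Antos et al., 2008; Uehara et al., 2020). Xie and Jiang (2021) build tests from level sets of pairs of candidates, and Li and Jiang (2026) use moment matching to evaluate a policy off-policy. What is specific to Definition 3 is the dyadic placement of the tests, together with Lemma 4, which converts small violations into small total credit error.

**Decompositions of the return.** Arjona-Medina et al. (2019) redistribute the return as differences of predictions, and Pan et al. (2022) regress it on a sum of advantages. Ollivier (2018) and Liu and Olshevsky (2021) relate temporal difference learning to the norm of successive value differences. Binary trees over trajectories appear in goal-conditioned value learning (Jeon and Lee, 2026). Summing identity (2) over scales is close in spirit to the stochastic sewing lemma (Lê, 2020).

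**Weights on returns.** Konidaris et al. (2011) and Daley et al. (2024) study mixtures of returns through models of their variance. Duan and Wainwright (2022) analyze multi-step kernel methods under mixing. We prove Theorem 5 by viewing a scheme as a factorization of the triangular all-ones matrix. The constant $1/\pi$, the trace-norm bound and the square-root factorization for this matrix are known from matrix analysis and private counting (Mathias, 1993; Fichtenberger et al., 2023; Henzinger et al., 2023). Our contribution there is the reduction, including control of the noise that critic errors feed into earlier targets.

## 7 Conclusion

Learned critics can remove the linear dependence of score function gradients on the size of the graph, even after their own sample cost is counted. It suffices that each value function be individually simple. Fitting each critic to a mixture of returns does not achieve this in general, whereas tying the critics together on dyadic intervals does.

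The results have limits. The estimators are biased, and the guarantees are in mean square. The credits in Section 3 are accurate on the sampled passes, which is what the gradient requires, and we do not bound their error on new passes. Wide graphs may force $D$ to be large. We have not optimized the logarithmic factors, and we do not know whether the guarantee of Theorem 1 can be reached with a regression oracle.

## A Proofs

### A.1 Elementary lemmas

**Proof of Lemma 1.** Let $g^*=\frac1N\sum_{i,t}s_t^iA_t^i$. By (1) its mean is $g$. Since $|\sum_ts_tA_t|^2\le\kappa_2\sum_tA_t^2$, we have $\mathbb E|g^*-g|^2\le\kappa_2\sigma^2/N$.

For a unit vector $u$,
$$u\cdot(\hat g-g^*)=\sum_t\langle u\cdot s_t,\hat A_t-A_t\rangle.$$
Bounding each term by $\sup|u\cdot s_t|\,\|\hat A_t-A_t\|_1$ and applying Cauchy–Schwarz over $t$ gives $|\hat g-g^*|^2\le\kappa_1\mathcal E_1$. Applying Cauchy–Schwarz over the pairs $(i,t)$ gives $|\hat g-g^*|^2\le\kappa_2\mathcal E_2$. The lemma follows from $|\hat g-g|^2\le2|\hat g-g^*|^2+2|g^*-g|^2$. ∎

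**Lemma 2.**

*(i) If $\mathbb Ee^{zZ_j}\le e^{z^2v/2}$ for all $z$ and all $j\le M$, then $\mathbb E\max_jZ_j^2\le4v\ln(2M)$.*

*(ii) If $\xi\in\mathbb R^N$ has independent centered coordinates and $\mathcal W\subseteq\{0,1\}^N$ has at most $M$ elements, then*
$$\mathbb E\max_{w\in\mathcal W}\langle w,\xi\rangle^2\le\frac{16\ln(2M)}{N}\,\mathbb E\|\xi\|_2^2.$$

**Proof.** (i) We may assume $v>0$. With an independent standard normal $Z$,
$$\mathbb Ee^{Z_j^2/(4v)}=\mathbb Ee^{ZZ_j/\sqrt{2v}}\le\mathbb Ee^{Z^2/4}=\sqrt2.$$
Sum over $j$ and apply Jensen's inequality.

(ii) By symmetrization, multiplying the coordinates of $\xi$ by independent uniform signs loses at most a factor $4$. Given $\xi$, the symmetrized variables satisfy (i) with $v=\|\xi\|_2^2/N$. ∎

Let $[x]_\tau$ denote $x$ clipped to $[-\tau,\tau]$. The Huber function is
$$H_\tau(x)=\max_{|y|\le\tau}(2xy-y^2),$$
and the maximum is attained at $y=[x]_\tau$. The function is nondecreasing in $\tau$ and satisfies $0\le H_\tau(x)\le x^2$. Also $H_\tau(x)\ge\tau^2$ when $|x|\ge\tau$.

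The next lemma replaces identity (2).

**Lemma 3.** *Let $\tau^-,\tau^+,\phi\ge0$ and $\tau=\max(\tau^-,\tau^+)+\phi$. For all real $a,b$,*
$$H_\tau(a+b)\ge H_{\tau^-}(a)+\mathbf 1\{|a|\le\phi\}\,H_{\tau^+}(b)+2[a]_\tau\,b.$$

**Proof.** If $|a|\le\phi$, then $[a]_\tau=a$ and the choice $y=a+[b]_{\tau^+}$ is admissible. It gives $H_\tau(a+b)\ge a^2+2ab+H_{\tau^+}(b)$. Otherwise choose $y=[a]_\tau$, which gives $H_\tau(a+b)\ge H_\tau(a)+2[a]_\tau b$. ∎

### A.2 Proofs for dyadic methods

The main step is a deterministic inequality on the sample.

**Lemma 4.** *Let $\delta=f-f'$ with $f,f'\in\mathcal F$, and let $\varepsilon^2=\delta_0^2+\sum_I\varepsilon_I(\delta)^2$. Then*
$$\Big(\sum_{t=1}^n\|\delta_t-\delta_{t-1}\|_1^2\Big)^{1/2}\le25\,m^{5/2}\,\ell\,\varepsilon.$$

**Proof.** Write $x_I=\Delta_I\delta$, and let $x_I^{(r)}$ be the $r$-th largest absolute value of a coordinate of $x_I$. Define
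$$Z=\max_{0\le k\le m}\ \max_{1\le r\le N}\ \frac rN\Big(\sum_{I\in\mathcal I_k}(x_I^{(r)})^2\Big)^{1/2}.$$
We have $\|x_I\|_1=\frac1N\sum_rx_I^{(r)}$. By Minkowski's inequality, the left side of the lemma is at most $\sum_rZ/r\le\ell Z$. It remains to show $Z\le25m^{5/2}\varepsilon$.

Fix $(k,r)$ attaining the maximum, and let $B=NZ/r$.

*Step 1: setting passes aside.* Let $r'=\lceil r/(2m)\rceil$, and put $\phi_J=x_J^{(r')}$ for every dyadic $J$. By the definition of $Z$, every level $j$ satisfies
$$\Big(\sum_{J\in\mathcal I_j}\phi_J^2\Big)^{1/2}\le\frac{NZ}{r'}\le2mB.\tag{3}$$
Define
$$\omega_I=\prod_{J\in P(I)}\mathbf 1\{|x_J|\le\phi_J\}.$$
Each factor vanishes on at most $r'-1<r/(2m)$ passes. Hence $\omega_I$ vanishes on fewer than $r/2$ passes.

*Step 2: thresholds.* On level $k$, set $\tau_I=x_I^{(r)}$. On levels $j<k$, set recursively
$$\tau_I=\max(\tau_{I^-},\tau_{I^+})+\phi_{I^-}.$$
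The Euclidean norm of the thresholds on level $k$ is $B$. By (3), passing to the next coarser level increases this norm by at most $2mB$. So for all $j\le k$,
$$\Big(\sum_{I\in\mathcal I_j}\tau_I^2\Big)^{1/2}\le3m^2B.\tag{4}$$

*Step 3: one split.* Let $\Phi_I=\langle\omega_I,H_{\tau_I}(x_I)\rangle$. Take $I$ of level less than $k$. Apply Lemma 3 to each coordinate of $x_I=x_{I^-}+x_{I^+}$, multiply by $\omega_I$, and average. Since $\omega_{I^-}=\omega_I$ and $\omega_{I^+}=\omega_I\mathbf 1\{|x_{I^-}|\le\phi_{I^-}\}$,
$$\Phi_I\ge\Phi_{I^-}+\Phi_{I^+}+2\big\langle\omega_I[x_{I^-}]_{\tau_I},\,x_{I^+}\big\rangle.$$
Now
$$[a]_\tau=\int_0^\tau\big(\mathbf 1\{a>c\}-\mathbf 1\{a<-c\}\big)\,dc.$$
Each $x_J$ is a difference of two members of $\mathcal H_J$, so the vectors $\omega_I\mathbf 1\{x_{I^-}>c\}$ and $\omega_I\mathbf 1\{x_{I^-}<-c\}$ belong to $\mathcal W_I$. Therefore
$$\Phi_{I^-}+\Phi_{I^+}\le\Phi_I+4\tau_I\,\varepsilon_I(\delta).\tag{5}$$

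*Step 4: summing.* Since $\delta_n=0$, we have $\Phi_{(0,n]}\le\delta_0^2\le\varepsilon^2$. Sum (5) over all levels less than $k$, and use Cauchy–Schwarz with (4):
$$\sum_{I\in\mathcal I_k}\Phi_I\le\varepsilon^2+12m^{5/2}B\varepsilon.$$
For $I\in\mathcal I_k$, at least $r$ passes have $|x_I|\ge\tau_I$. By Step 1, at least $r/2$ of these have $\omega_I=1$. Thus $\Phi_I\ge r\tau_I^2/(2N)$, and the left side is at least $rB^2/(2N)$.

Multiplying by $2r/N$ and using $r\le N$ gives
$$Z^2\le2\varepsilon^2+24m^{5/2}Z\varepsilon.$$
This implies $Z\le25m^{5/2}\varepsilon$. ∎

In the next two proofs, fix any $f^\circ\in\mathcal F$ with $f_0^\circ=V_0$. Let $\alpha^2$ stand for its error in Definition 2, and take the infimum over $f^\circ$ at the end.

**Proof of Theorem 1.** On a finite sample, the indicator that $h-h'$ lies in an interval is a difference of two of the vectors in Definition 1. Hence $|\mathcal W_I|\le e^{2mD}$.

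Condition on all $N$ passes up to the midpoint of $I$. This fixes $\mathcal W_I$, and the coordinates of $\Delta_{I^+}V$ are then independent and centered. Lemma 2(ii) gives
$$\mathbb E\,\varepsilon_I(V)^2\le\frac{48mD}{N}\,\mathbb E(\Delta_{I^+}V)^2.$$
The intervals $I^+$ on one level are disjoint, so these variances sum to at most $\sigma^2$ per level. Also
$$\varepsilon_I(f^\circ)\le\varepsilon_I(V)+\|\Delta_{I^+}(f^\circ-V)\|_2.$$
Summing over the $m$ internal levels,
$$\mathbb E\sum_I\varepsilon_I(f^\circ)^2\le\frac{96m^2D\sigma^2}{N}+2m\alpha^2.$$

Let $\delta=\hat f-f^\circ$. Each $\varepsilon_I$ is a seminorm that does not involve the coordinate $f_0$, and $\hat f$ minimizes the objective. Hence $\sum_I\varepsilon_I(\delta)^2\le4\sum_I\varepsilon_I(f^\circ)^2$. Moreover $\mathbb E\delta_0^2=\sigma^2/N$. The quantity in Lemma 4 therefore satisfies
$$\mathbb E\varepsilon^2\le\frac{385m^2D\sigma^2}{N}+8m\alpha^2.$$
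Finally,
$$\mathcal E_1\le2\sum_{I\in\mathcal I_m}\|\Delta_I\delta\|_1^2+2\sum_{I\in\mathcal I_m}\|\Delta_I(f^\circ-V)\|_2^2.$$
Lemma 4 gives $\mathbb E\,\mathcal E_1\le1250\,m^5\ell^2\,\mathbb E\varepsilon^2+2\alpha^2$, which proves the theorem. Corollary 1 follows from Lemma 1. ∎

**Proof of Theorem 2.** All norms in this proof are $\|\cdot\|_2$. Let $\eta_J=R_J-\Delta_Jf^\circ$.

*One split.* Fix an internal $I$, and let $p$ be the distribution chosen for it. Put
$$h^\circ=\Delta_{I^-}f^\circ,\qquad \xi=\Delta_{I^+}f^\circ,\qquad S=\sum_hp(h)\|h-h_p\|^2.$$
Then
$$R_I-h^\circ=\eta_I+\xi,\qquad R_I-h_p=\eta_{I^+}+\xi,\qquad h_p-h^\circ=\eta_{I^-}=\eta_I-\eta_{I^+}.$$
So the condition $G(p,h^\circ)\ge-\zeta$ reads
$$\|\eta_{I^+}\|^2+(1-\nu)\|\eta_{I^-}\|^2+\nu S\le\|\eta_I\|^2+2\langle\eta_{I^-},\xi\rangle+\zeta.$$
With the convention $0/0=0$, define
$$\chi_I(y)=\sup_{h\in\mathcal H_{I^-}}\frac{|\langle h-h^\circ,y\rangle|}{\|h-h^\circ\|}.$$
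Since $\sum_hp(h)\|h-h^\circ\|^2=S+\|\eta_{I^-}\|^2$,
$$2\langle\eta_{I^-},\xi\rangle\le2\chi_I(\xi)\sum_hp(h)\|h-h^\circ\|\le\nu\big(S+\|\eta_{I^-}\|^2\big)+\frac{\chi_I(\xi)^2}{\nu}.$$
Combining the two inequalities,
$$(1-2\nu)\big(\|\eta_{I^-}\|^2+\|\eta_{I^+}\|^2\big)\le\|\eta_I\|^2+\frac{\chi_I(\xi)^2}{\nu}+\zeta.$$
Iterate over the levels. Since $(1-2\nu)^m\ge\frac12$,
$$\sum_{J\in\mathcal I_m}\|\eta_J\|^2\le2(\bar L-V_0)^2+8m\sum_I\chi_I(\Delta_{I^+}f^\circ)^2+2n\zeta.\tag{6}$$

*The noise.* Let $y=\Delta_{I^+}V$. Let $T$ be the maximum of $|\langle w,y\rangle|/\|w\|$ over the nonzero vectors $w$ of Definition 1 for the interval $I^-$. Given the passes up to the midpoint of $I$, each $\langle w,y\rangle/\|w\|$ satisfies the hypothesis of Lemma 2(i) with $v=\frac1N\sum_{t\in I^+}c_t^2$. Hence $\mathbb ET^2\le8Dv$.

Let $a$ be the positive part or the negative part of $h-h^\circ$. Sort its coordinates as $a_{(1)}\ge\dots\ge a_{(N)}$, and set $a_{(N+1)}=0$. Writing $a$ as an integral of the indicators of its level sets,
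$$|\langle a,y\rangle|\le T\sum_r\big(a_{(r)}-a_{(r+1)}\big)\sqrt{\frac rN}=T\sum_ra_{(r)}\frac{\sqrt r-\sqrt{r-1}}{\sqrt N}\le T\sqrt\ell\,\|a\|.$$
The last step uses $\sqrt r-\sqrt{r-1}\le r^{-1/2}$ and Cauchy–Schwarz. Adding the two parts gives $\chi_I(y)^2\le2\ell T^2$.

We also have $\chi_I(\Delta_{I^+}f^\circ)\le\chi_I(y)+\|\Delta_{I^+}(f^\circ-V)\|$. Therefore
$$\mathbb E\sum_I\chi_I(\Delta_{I^+}f^\circ)^2\le\frac{32m\ell D\bar\sigma^2}{N}+2m\alpha^2.$$
Insert this in (6). The error bound follows from $\sigma^2\le\bar\sigma^2$ and
$$\mathbb E\,\mathcal E_2\le2\,\mathbb E\sum_{J\in\mathcal I_m}\|\eta_J\|^2+2\alpha^2.$$

*Computation.* We use Frank–Wolfe steps. Up to a term independent of $h$,
$$G(p,h)=\nu\,\big\|h-h_p-(R_I-h_p)/\nu\big\|^2,$$
so one regression minimizes $G(p,\cdot)$. If $p_z$ mixes $p$ with weight $z\in[0,1]$ on $h$, then
$$\Psi(p_z)=\Psi(p)+z\,G(p,h)+z^2(1-\nu)\|h-h_p\|^2.$$
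If $G(p,h)<-\zeta$, the step $z=\min(1,\zeta/(2b^2))$ lowers $\Psi$ by at least $z\zeta/2$.

Start from the point mass at the least-squares fit of $R_I$. For every $p$ we have $\Psi(p)=\sum_hp(h)\|R_I-h\|^2-(1-\nu)S$ and $S\le b^2$. So $\Psi$ can fall by at most $b^2$ in total, and the iteration stops within $2b^2/(z\zeta)$ steps. ∎

Below, a *parameterized sign* is a variable $x\in\{\pm1\}$ with probability proportional to $e^{\theta x}$, evaluated at $\theta=0$. It is uniform, and its score is $x$.

**Proof of Theorem 3.** (a) Let $x_1,\dots,x_d$ be independent signs, each with its own parameter. Let $\beta^2=1/(4\max(N,d))$. For an unknown $b\in\{\pm1\}^d$, the last node is
$$L\sim\mathcal N\Big(\beta\sum_rb_rx_r,\ 1\Big).$$
The remaining nodes are constant. For $t<n$, the value $V_t$ lies in the span of the signs sampled so far. We have $\bar\sigma^2=d\beta^2+1\le2$ and $g=\beta b$.

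Flipping one $b_r$ changes the law of the $N$ passes by a Kullback–Leibler divergence of $2N\beta^2\le\frac12$. By Pinsker's inequality, the two laws are within total variation distance $\frac12$. Since $(z-\beta)^2+(z+\beta)^2\ge2\beta^2$ for all $z$, the average of the two risks in coordinate $r$ is at least $\beta^2/2$. For uniform $b$, the total risk is thus at least $d\beta^2/2=\frac18\min(d/N,1)$.

(b) Take $d=N$, with $\beta$ and $b$ as above. The first node selects one of $N^2$ blocks uniformly. Each block has $d+1$ nodes, and all nodes of the unselected blocks output $0$.

In the selected block $j$, node $r\le d$ outputs a pair $(x_r,z_r)$. The sign $x_r$ has parameter $\theta_r$, shared between blocks, and
$$z_r=k_{jr}+\sum_{i\le r}b_ix_i\pmod{2d+1}$$
for an unknown key $k_{jr}$. The last node of the block outputs the cost from part (a).

There are $1+N^2(N+1)\le3N^3$ nodes, and at most $6N^3$ after padding. We have $\kappa_2=1$, $\sigma^2\le2$ and $g=\beta b$.

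The value at node $r\le d$ of block $j$ is the cost already observed plus
$$\beta\,\mathbf 1\{j\text{ is selected}\}\,(z_r-k_{jr}),$$
with the residue taken in $[-d,d]$. This is one of $2d+1$ known functions. At all other nodes the value is the cost already observed.

Draw $b$ and the keys independently and uniformly. With probability at least $\frac12$, the $N$ passes select distinct blocks, and this event is independent of $b$. On this event each key is used at most once, so the $z_r$ are independent of $b$, the signs and the costs. The problem is then that of part (a), and the risk is at least $\frac12\cdot\frac18$. ∎

### A.3 Proofs for methods based on partial averages

**Proof of Theorem 4.** Let $v_1,\dots,v_n$ be independent signs, each with its own parameter, and let $L=v_n$. For $t<n$ we have $V_t=0$ and $g_t=0$. Put
$$a=\frac1{4\sqrt N},\qquad\beta=\frac1{4\sqrt{2\ln(32n)}},\qquad h_t=v_1+\beta v_t,\qquad\mathcal F_t=\{0,\,ah_t\}.$$
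Consider three events:

1. $\langle v_n,v_1\rangle\ge1/(2\sqrt N)$.
2. $\langle v_n,v_t\rangle\ge-\sqrt{2\ln(32n)/N}$ for all $t<n$.
3. The average of $\langle v_t,v_{t-1}\rangle$ over $2\le t<n$ is at most $\frac12$.

The first has probability at least $3/32$, by the Paley–Zygmund inequality and symmetry. Each of the others fails with probability at most $1/32$, by Hoeffding's inequality. So all three hold with probability at least $1/32$. Assume that they do.

Least squares strictly prefers $ah_t$ to $0$ when the target lies in the half-space
$$\big\{Y:\langle Y,h_t\rangle>\tfrac a2\|h_t\|_2^2\big\}.$$
This half-space contains $L$, because $\langle v_n,h_t\rangle\ge a$ and $\|h_t\|_2^2\le25/16$. It also contains every $ah_u$, because in each coordinate $h_uh_t\ge\frac34|h_t|>\frac12h_t^2$.

The half-space is convex, so backward induction gives $f_t=ah_t$ for all $1\le t<n$, whatever the weights. For $2\le t<n$ it follows that
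$$\hat g_t=a\beta\big(1-\langle v_t,v_{t-1}\rangle\big).$$
By the third event and Cauchy–Schwarz, $|\hat g-g|^2\ge(n-2)a^2\beta^2/4$. Multiplying by the probability $1/32$ proves the claim. ∎

**Proof of Theorem 5.** In this proof $\|\cdot\|$ is the population $L^2$ norm, and $n'=n-1$.

*Schemes as factorizations.* Let $\mathsf M=(\mu_{tu})_{1\le t,u\le n'}$, which is strictly upper triangular, and let $\mathsf R=(\mathrm{Id}-\mathsf M)^{-1}$. For $1\le s\le n'$ and $2\le j\le n$, define
$$\mathsf U_{sj}=\mathbf 1\{j>s\},\qquad\mathsf Q_{sj}=\mathbf 1\{j>s\}\sum_{u\ge j}\mu_{su}.$$
The weights of each target sum to one, so $(\mathrm{Id}-\mathsf M)\mathsf U=\mathsf Q$. Hence $\mathsf R\mathsf Q=\mathsf U$.

Let $\delta_t=f_t-V_t$ and $e_t=f_t-\mathbb E_tY_t$. Then $\delta_t=e_t+\sum_u\mu_{tu}\mathbb E_t\delta_u$ and $\delta_n=0$. By backward induction, this is equivalent to
$$\delta_t=\sum_{s\ge t}\mathsf R_{ts}\,\mathbb E_te_s.\tag{7}$$
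The noise of a target is $Y_s-\mathbb E_sY_s=\sum_{j>s}\Pi_jY_s$, a sum of orthogonal terms with
$$\Pi_jY_s=\mathsf Q_{sj}A_j+\sum_{u\ge j}\mu_{su}\Pi_j\delta_u.\tag{8}$$

*A lower bound for each scheme.* Let $a_s$ be the Euclidean norm of column $s$ of $\mathsf R$, and $b_s$ that of row $s$ of $\mathsf Q$. Both are at least $1$. We claim that
$$\mathcal B^*(\mu)\ge\Big(\frac1{n'}\sum_sa_sb_s\Big)^2.\tag{9}$$

Let $v_t=(x_t,y_t)$ consist of independent uniform signs, and let $L=\sum_{j\ge2}y_j/\sqrt{n'}$, so that $\sigma=1$. Define the critics through (7) with
$$e_s=\sqrt{\frac\rho{n'}}\ \frac{b_s}{a_s}\sum_{t\le s}\mathsf R_{ts}x_t.$$
Then $\|e_s\|^2=\rho b_s^2/n'$. The two terms in (8) are orthogonal, since one depends only on the $y$'s and the other only on the $x$'s. Hence $\|Y_s-\mathbb E_sY_s\|^2\ge b_s^2/n'$, and the critics are $\rho$-accurate.

By (7), $\Pi_t\delta_t=\beta_tx_t$ with
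$$\beta_t=\sqrt{\frac\rho{n'}}\sum_s\frac{b_s}{a_s}\mathsf R_{ts}^2,\qquad\text{so that}\qquad\sum_t\beta_t=\sqrt{\frac\rho{n'}}\sum_sa_sb_s.$$
Since $\mathcal B=\sum_t\beta_t^2\ge(\sum_t\beta_t)^2/n'$, the claim follows.

*(a)* The identity $\mathsf U=\mathsf R\mathsf Q$ writes $\mathsf U$ as a sum of rank-one matrices with trace norms $a_sb_s$. So $\sum_sa_sb_s$ is at least the trace norm of $\mathsf U$.

The singular values of the $n'\times n'$ triangular all-ones matrix are $\big(2\sin\frac{(2i-1)\pi}{4n'+2}\big)^{-1}$ for $1\le i\le n'$ (see, for example, Henzinger et al., 2023). Using $\sin z\le z$, their sum is at least
$$\frac{2n'+1}\pi\sum_{i=1}^{n'}\frac1{2i-1}\ \ge\ \frac{2n'+1}{2\pi}\ln(2n'+1)\ \ge\ \frac{n'\ln n}\pi.$$
Now apply (9).

*(b)* For the $k$-step return, $a_s^2=\lceil s/k\rceil$ and $b_s^2=\min(k,n-s)$. Thus $a_s^2b_s^2\ge\min(s,n-s)$.

For the $\lambda$-return, $\mathsf R_{ts}=1-\lambda$ when $t<s$, and $\mathsf Q_{sj}=\lambda^{j-s-1}$ when $j>s$. Therefore
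$$a_s^2=1+(s-1)(1-\lambda)^2\ge\max\big(1,\ 2(1-\lambda)\sqrt{s-1}\big).$$
Since $\lambda^{2i}\ge\frac12$ for $i\le\frac1{4(1-\lambda)}$, we also have
$$b_s^2\ge\frac12\min\Big(n-s,\ \frac1{4(1-\lambda)}\Big).$$
Hence $a_s^2b_s^2\ge\frac12\min\big(n-s,\frac12\sqrt{s-1}\big)$.

In both cases, apply (9) and keep the terms with $n/4\le s\le3n/4$. For bounded $n$, use $a_sb_s\ge1$.

*(c)* The generating function of $(q_k)$ is $(1-z)^{-1/2}$. For the square-root scheme, $\mathrm{Id}-\mathsf M$ is the triangular Toeplitz matrix with symbol
$$1-\sum_{k\ge1}(q_{k-1}-q_k)z^k=(1-z)^{1/2}.$$
Hence $\mathsf R_{ts}=q_{s-t}$ for $s\ge t$. By telescoping, $\mathsf Q_{sj}=q_{j-s-1}$ for $j>s$. Since $q_k^2\le1/(\pi k)$ for $k\ge1$, every row of $\mathsf R$ and every column of $\mathsf Q$ has squared norm at most $\gamma$.

Let $d_j^2=\sum_s\|\Pi_je_s\|^2$ and $E^2=\sum_s\|e_s\|^2$. By orthogonality, $\sum_jd_j^2\le E^2$. For $j\le u$, equation (7) and Cauchy–Schwarz give $\|\Pi_j\delta_u\|\le\sqrt\gamma\,d_j$. Taking $u=j$ and summing yields $\mathcal B\le\gamma E^2$.

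The weights are nonnegative, so (8) gives $\|\Pi_jY_s\|\le\mathsf Q_{sj}\big(\|A_j\|+\sqrt\gamma\,d_j\big)$. By $\rho$-accuracy,
$$E^2\le\rho\sum_j\sum_s\mathsf Q_{sj}^2\big(\|A_j\|+\sqrt\gamma\,d_j\big)^2\le\rho\gamma\big(\sigma+\sqrt\gamma\,E\big)^2.$$
Rearranging gives $\sqrt\gamma\,E\le\gamma\sqrt\rho\,\sigma/(1-\gamma\sqrt\rho)$. Together with $\mathcal B\le\gamma E^2$, this proves (c). ∎
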